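# Shared Matroid Upgrading: A Logarithmic Budget Increase is Fair and Efficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiagent matroid upgrading, a coordinator pays to lower the costs of some elements, and each agent then picks a cheapest basis of its own matroid. The goal is to minimize a sum of convex functions of the basis costs. Ma, Peng, Xu, Xu and Zhang proved that greedy is optimal when no element is shared and all upgrades have the same price. We remove both assumptions.

Suppose that each element is shared by at most $d$ agents. We give a randomized polynomial-time algorithm that spends $((1+\varepsilon)\ln d+O_\varepsilon(1))k$ and does at least as well as every plan of price $k$. The objective suffers no loss, and individual service guarantees are met exactly. The leading term $\ln d$ is NP-hard to improve, while greedy can need a linear factor with only two agents. The theorem holds for all monotone gross substitutes valuations. Thus, up to a factor $1+\varepsilon$ and an additive constant, covering such valuations is as approximable as set cover, whatever the range of their values.

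## 1 Introduction

Agents that compete for an improvement budget often use the same infrastructure. One link may serve several operators, and some links cost far more to renew than others. The coordinator has to keep the total operating cost low without leaving any agent behind.

Ma, Peng, Xu, Xu and Zhang [18] introduced matroid upgrading as a model of this tradeoff. In their setting the agents own disjoint elements and every upgrade has unit price. They proved that greedy is optimal, and asked whether unequal prices call for new algorithms.

We allow both prices and sharing. Each element $e$ of a ground set $E$ has an upgrade price $p_e$. Agent $i\in[n]$ has a matroid $\mathcal M^{(i)}$ on a set $E_i\subseteq E$. It assigns each of its elements a default cost and an upgraded cost, which is no larger. Let $\delta_S(\mathcal M^{(i)})$ be its minimum basis cost after the set $S$ has been upgraded. The *shared matroid upgrading problem* is

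$$
\min_{S\subseteq E,\ p(S)\le k}\ \sum_{i\in[n]}F_i\big(\delta_S(\mathcal M^{(i)})\big)
\qquad\text{s.t.}\qquad \delta_S(\mathcal M^{(i)})\le D_i\quad\forall i\in[n].
\tag{SMUP}
$$

Each $F_i$ is non-decreasing and convex, and the caps $D_i$ are optional. The *overlap* $d\le n$ is the largest number of sets $E_i$ that contain a common element.

Deciding whether the optimum is zero is NP-hard (Appendix A), which rules out any approximation ratio within the budget $k$. We therefore ask how much more budget an efficient algorithm needs in order to match the optimum.

### 1.1 Applications

**Shared networks.** Several operators each maintain a spanning tree in their own part of a physical network. A renewed link benefits all operators that can use it. The caps express service guarantees, and $F_i(z)=z^q$ moves the objective from efficiency toward fairness as $q$ grows.

**Staffing for several scenarios.** An organization hires a pool of workers. In each of $n$ scenarios, the best assignment of hired workers to tasks must reach a prescribed value. Assignment valuations are gross substitutes, so our results also apply to finding a cheap pool.

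### 1.2 Our Contributions

> **Main Theorem.** For every fixed $\varepsilon>0$, there is a randomized algorithm with expected polynomial running time and the following guarantee. Given a feasible SMUP instance, it returns a set $S$ that meets every cap, has objective value at most the optimum, and satisfies
> $$p(S)\le\big((1+\varepsilon)\ln d+O_\varepsilon(1)\big)\,k .$$
> Achieving the factor $\ln d-O(\ln\ln d)$ is NP-hard, even for graphic matroids and unit prices.

The factor does not depend on the number of agents, the ranks, the costs, or the functions $F_i$. Serving the agents separately only gives a factor of about $d$. Greedy can need a factor $\Omega(|E|)$, either with two agents and unit prices or with one agent and prices in $\{1,2\}$ (Proposition A.2). So the natural greedy rule does not extend to the priced setting raised in [18].

Our algorithm samples from a fractional plan, repairs each agent separately, and finishes greedily. The main work is a *repair lemma*. It says that after sampling at $\alpha$ times the fractional rate, the expected price of bringing an agent fully to its target is an $\exp(-\alpha+o(\alpha))$ fraction of the fractional price.

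A sample can fail in two different ways. It rarely misses a knapsack-type target, but a miss is expensive to repair. It may almost always fail to span a large matroid, but that failure is cheap to repair. A general agent mixes both behaviours at many scales of value. We use dual prices to separate them, and show that their two exponents add up to almost $\alpha$.

**Connection to submodular cover.** The proof uses only the gross substitutes property, defined in Section 2.

> **Corollary.** Let $f_1,\dots,f_n$ be monotone gross substitutes functions given by value oracles, with each element relevant to at most $d$ of them. A minimum-price set with $f_i(S)\ge t_i$ for all $i$ can be approximated within $(1+\varepsilon)\ln d+O_\varepsilon(1)$ in expected polynomial time.

To our knowledge, no logarithmic ratio independent of the numerical values was known for this class. Submodularity alone is not enough: for a single submodular function, the oracle lower bound is $\Omega(|E|/\log^2|E|)$ (Proposition A.3).

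### 1.3 Other Related Works

Wolsey's greedy bound for integer-valued submodular cover [23] is logarithmic in the largest marginal value, so it can be linear in the input length. Dobson [9] gave a bound of this kind for covering integer programs. Chekuri, Inamdar, Quanrud, Varadarajan and Zhang [5] cover $n$ submodular constraints with price factor $O(\varepsilon^{-1}\log n)$, but reach only a $1-1/e-\varepsilon$ fraction of each target. They also give stronger results for coverage functions.

For additive functions, Kolliopoulos and Young [17] obtained the ratio $O(\log d)$ from the knapsack-cover inequalities of Carr, Fleischer, Leung and Phillips [4]. Chen, Harris and Srinivasan [7] reached $(1+o(1))\ln d$. Chekuri and Quanrud [6] reached $\ln d+\ln\ln d+O(1)$ by sampling and repairing. We follow their outline. Their lower-order terms remain better in the additive case.

Sampling to span a matroid appears in [8, 15], and our continuous-time analysis follows [3]. Our exploration argument is inspired by the fingerprint method of Kleitman and Winston [16].

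For one agent with unit prices, nested optimal solutions go back to Gabow and Tarjan [12]. For one matroid or valuation with prices, see [10, 20, 21]. Lemma 3.1 adapts the Lagrangian technique of [20, 21].

### 1.4 Paper Organization

Section 2 states the problem for general valuations. Section 3 gives the algorithm and derives its guarantee from four lemmas. Sections 4 and 5 prove the single-agent and multiagent lemmas. Section 6 treats minimax objectives, unknown budgets and online arrivals, and Section 7 concludes. The lower bounds are in Appendix A.

## 2 Preliminaries

We write $x(S)=\sum_{e\in S}x_e$ and $m=|E|$. The *marginals* of a random set $B$ are the numbers $\Pr[e\in B]$.

A function $f:2^U\to\mathbb R$ is *gross substitutes* (GS), or $\mathrm M^\natural$-concave [11], if the following holds. For all $X,Y\subseteq U$ and $e\in X\setminus Y$, there is a set $J\subseteq Y\setminus X$ with $|J|\le1$ such that

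$$f(X)+f(Y)\le f\big((X-e)\cup J\big)+f\big((Y+e)\setminus J\big).\tag{1}$$

The property is preserved by adding a linear function, by restricting the ground set, and by passing to $f(T\cup\cdot)$ on $U\setminus T$. Every GS function is submodular and can be maximized in polynomial time [19].

We solve the following problem.

- **Input:**
  - Positive integer prices $p_e$ and a budget $k$.
  - For each agent, a non-decreasing GS function $f_i$ on $E_i$, a target $t_i$, and a non-decreasing concave function $\varphi_i$. We write $f_i(S)$ for $f_i(S\cap E_i)$, and put $h_i=\varphi_i\circ f_i$.
- **Output:**
  - A set $S$ that is *admissible* for every agent $i$, meaning $f_i(S)\ge t_i$.
- **Objective:**
  - Let $H=\sum_i h_i$. A *feasible plan* is a set of price at most $k$ that is admissible for all agents. We require $H(S)\ge H(S^*)$ for every feasible plan $S^*$, and want $p(S)$ to be small.

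The functions $f_i$ and $h_i$ are given by oracles and, after scaling, take integer values of polynomial length. Each $h_i$ is non-decreasing and submodular, being a non-decreasing concave function of $f_i$. We delete all elements with $p_e>k$, since no feasible plan uses them.

**Lemma 2.1 (Basis Exchange [1]).** Let $A$ and $B$ be bases of a matroid.

1. For each $a\in A\setminus B$ there is $b\in B\setminus A$ such that $A-a+b$ and $B-b+a$ are bases.
2. There is a bijection $\psi:A\to B$ such that $A-a+\psi(a)$ is a basis for every $a\in A$.

**Lemma 2.2.** The function $f(S)=-\delta_S(\mathcal M)$ is non-decreasing and GS.

*Proof.* Replace each element by two parallel copies, one with the default cost and one with the upgraded cost. Call a basis *valid for $S$* if all its upgraded copies come from $S$. Then $\delta_S$ is the minimum cost of a valid basis, so $f$ is non-decreasing.

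Let $A$ and $B$ be optimal valid bases for $X$ and $Y$. Let $a$ be the upgraded copy of $e\in X\setminus Y$. If $a\notin A$, then (1) holds with $J=\emptyset$.

Otherwise take $b$ from Lemma 2.1(1). If $b$ is the upgraded copy of some $e'\in Y\setminus X$, put $J=\{e'\}$, and otherwise put $J=\emptyset$. The exchanged bases are valid for $(X-e)\cup J$ and $(Y+e)\setminus J$, and their total cost is unchanged. ∎

Hence SMUP is the case $f_i=-\delta_{(\cdot)}(\mathcal M^{(i)})$, $t_i=-D_i$ and $\varphi_i(z)=-F_i(-z)$.

## 3 A Sample-and-Repair Algorithm

Fix $\varepsilon\in(0,1]$. The algorithm uses two subroutines.

**Lemma 3.1 (Single-Agent List).** Given a GS function $f$ and prices $u\ge0$, one can compute in polynomial time a list of sets with the following property. For every set $X^*$, some listed set $X$ has $f(X)\ge f(X^*)$ and $u(X)\le(1+\varepsilon)u(X^*)$.

**Lemma 3.2 (Fractional Plan).** In polynomial time, one can either conclude that no feasible plan exists, or find a vector $x\ge0$ and explicit distributions of random sets $B_i\subseteq E_i$ such that:

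1. $p\cdot x\le(1+\varepsilon)k$;
2. each $B_i$ is always admissible for agent $i$ and has marginals at most $x$;
3. $\mu:=\sum_i\mathbb E\,h_i(B_i)>H(S^*)-1$ for every feasible plan $S^*$.

The next lemma is the core of the paper.

**Lemma 3.3 (Repair).** There is an absolute constant $C$ with the following property. Let $f$ be non-decreasing and GS. Let $B$ be a random set with marginals $x$ such that $f(B)\ge t$ always. Define
$$\operatorname{rep}(R)=\min\{p(X): f(R\cup X)\ge t\}.$$
Let $\alpha\ge1$, and let $R$ contain each element $e$ independently with probability at least $1-\exp(-\alpha x_e)$. Then
$$\mathbb E\operatorname{rep}(R)\le\rho(\alpha)\;p\cdot x,\qquad\text{where }\rho(\alpha)=\exp\big(-\alpha+C\alpha^{3/4}\big).$$

For the algorithm, let $\alpha\ge2$ be the least integer with $4d\,\rho(\alpha-1)\le1$. Then $\alpha=\ln d+O(1+(\ln d)^{3/4})$.

> **Algorithm 1: Sample, Repair, Finish**
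>
> 1. Compute $x$, the $B_i$ and $\mu$ by Lemma 3.2, or report infeasibility.
> 2. For each agent, let $\tau_i$ be the largest number with $\Pr[f_i(B_i)\ge\tau_i]\ge1-1/\alpha$.
> 3. *Sample.* Put each element $e$ into $R$ independently with probability $\min\{1,\alpha x_e\}$.
> 4. *Repair.* For each agent, use Lemma 3.1 to find $X_i$ with $f_i(R\cup X_i)\ge\tau_i$ at no more than twice the minimum price. Let $S=R\cup\bigcup_iX_i$.
> 5. If $p(S)>(\alpha+2)\,p\cdot x$, return to step 3.
> 6. *Finish.* While $H(S)<\mu$, add an element maximizing $(H(S+e)-H(S))/p_e$.
> 7. Return $S$.

**Theorem 3.4.** Algorithm 1 runs in expected polynomial time. It either correctly reports that no feasible plan exists, or returns a set $S$ that is admissible for all agents, has $H(S)\ge H(S^*)$ for every feasible plan $S^*$, and satisfies
$$p(S)\le(1+\varepsilon)\big(\alpha+2+2\ln(\alpha+1)\big)k+k.$$

The proof needs one more lemma. All four lemmas are proved in the next two sections.

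**Lemma 3.5 (Greedy Finish).** Step 6 terminates, and the elements it adds have total price at most $2\ln(\alpha+1)\,p\cdot x+k$.

*Proof of Theorem 3.4.* Condition $B_i$ on the event $f_i(B_i)\ge\tau_i$, and let $x^i$ be the resulting marginals. They are supported on $E_i$ and satisfy $(\alpha-1)x^i\le\alpha x$. In particular $x^i\le2x$.

Lemma 3.3 therefore applies to agent $i$ with rate $\alpha-1$ and target $\tau_i$. It gives
$$\mathbb E\,p(X_i)\le2\rho(\alpha-1)\,p\cdot x^i\le4\rho(\alpha-1)\sum_{e\in E_i}p_ex_e .$$
Each element lies in at most $d$ of the sets $E_i$, so the repairs have total expected price at most $p\cdot x$. Thus $\mathbb E\,p(S)\le(\alpha+1)\,p\cdot x$ after step 4. By Markov's inequality, each trial passes step 5 with probability at least $1/(\alpha+2)$.

The number $\tau_i$ is a value taken by $f_i(B_i)$, so $\tau_i\ge t_i$ and the output is admissible. Lemma 3.5 gives the price bound. Finally, $H(S)\ge\mu>H(S^*)-1$, and $H$ is integer-valued. ∎

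Running the algorithm with $\varepsilon/2$ gives the factor
$$\kappa=(1+\varepsilon)\ln d+O_\varepsilon(1)$$
of the Main Theorem. For the Corollary, take $\varphi_i=0$. Binary search finds an integer $k$ at which the algorithm returns a set, such that either $k=0$ or infeasibility is reported at $k-1$. This $k$ is at most the optimal price.

## 4 Single Agent Upgrading

### 4.1 Demand Matroids and Drift

We first record two standard facts, with proofs.

**Lemma 4.1.** Let $\mathcal Q$ be the family of maximizers of a GS function.

1. The subsets of members of $\mathcal Q$ are the independent sets of a matroid $N^+$.
2. The supersets of members of $\mathcal Q$ are the spanning sets of a matroid $N^-$.
3. If $I\subseteq W$, where $I$ is independent in $N^+$ and $W$ spans $N^-$, then $I\subseteq X\subseteq W$ for some $X\in\mathcal Q$.

*Proof.* If $X,Y\in\mathcal Q$, then both sets on the right of (1) are in $\mathcal Q$. If $X$ and $Y$ both have maximum size, or both have minimum size, then $J\ne\emptyset$. So the largest members form the bases of a matroid $N^+$, and the smallest members form the bases of a matroid $N^-$.

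Given $X\in\mathcal Q$, choose a largest member $Y$ that maximizes $|X\cap Y|$. Any $e\in X\setminus Y$ would make $(Y+e)\setminus J$ a better choice. So $X\subseteq Y$, which proves part 1.

Given $Y\in\mathcal Q$, choose a smallest member $X$ that minimizes $|X\setminus Y|$. Any $e\in X\setminus Y$ would make $(X-e)\cup J$ a better choice. This proves part 2.

For part 3, take a member $Y\subseteq W$, and a member $X\supseteq I$ that minimizes $|X\setminus W|$. Any $e\in X\setminus W$ would again make $(X-e)\cup J$ a better choice. ∎

**Lemma 4.2 (Drift).** Let $G\ge0$ be a non-increasing set function, and let $y\ge0$. Suppose that
$$\sum_e y_e\big(G(S)-G(S+e)\big)\ge c\,G(S)\qquad\text{for all }S .$$
If $R$ contains each $e$ independently with probability at least $1-\exp(-\beta y_e)$, then $\mathbb E\,G(R)\le\exp(-c\beta)\,G(\emptyset)$.

*Proof.* Let element $e$ arrive at an independent exponential time of rate $y_e$, and let $R_z$ be the set of elements that have arrived by time $z$. The hypothesis gives $\frac{d}{dz}\mathbb E\,G(R_z)\le-c\,\mathbb E\,G(R_z)$. Integrate up to $z=\beta$, and couple so that $R\supseteq R_\beta$. ∎

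### 4.2 Proof of the Repair Lemma

The function $\operatorname{rep}$ is non-increasing, so we may assume $\Pr[e\in R]=1-\exp(-\alpha x_e)$. Buying a cheapest outcome of $B$ shows that

$$\operatorname{rep}(R)\le p\cdot x\qquad\text{for every }R.\tag{2}$$

Put $\eta=\alpha^{-1/4}$ and $\theta=\eta/4$.

We reveal $R$ one element at a time. This exploration is used only in the analysis. It keeps a set $T$ of elements found to be in $R$, and a set $Z$ of elements found to be absent. Both start empty. A round consists of the following steps, with ties broken by a fixed rule.

**Step (a).** Let $U=E\setminus(T\cup Z)$ and $q=1-x(Z)$. If $q\le\eta$, stop.

**Step (b).** Let $s=(1+\eta)/q$. Among all random sets $Y\subseteq U$ whose marginals $y$ satisfy $y_e\le sx_e$, choose one that maximizes $\mathbb E f(T\cup Y)$.

This is a feasible, bounded linear program. An optimal dual solution consists of a number $\gamma$ and prices $\pi\ge0$ with

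$$f(T\cup X)\le\gamma+\pi(X)\qquad\text{for all }X\subseteq U.\tag{3}$$

Let $\mathcal Q$ be the family of sets that attain equality. By complementary slackness, $Y\in\mathcal Q$ always, and $y_e=sx_e$ whenever $\pi_e>0$. The family $\mathcal Q$ consists of the maximizers of the GS function $f(T\cup\cdot)-\pi$. Let $N^+$ and $N^-$ be its matroids from Lemma 4.1.

Set $I=Z'=\emptyset$. If $\gamma\ge t$, stop.

**Step (c).** For $e\in U$, put
$$w_e=\min\{1,\ \pi_e/(t-\gamma)\}.$$
Call $e$ *large* if $w_e>\theta$, and *small* otherwise.

Scan the large elements in non-increasing order of weight. Skip $e$ if $I+e$ is dependent in $N^+$. Otherwise reveal $e$, and add it to $I$ if $e\in R$ and to $Z'$ if $e\notin R$. End the scan as soon as $w(I)\ge1$, or when no large element remains.

**Step (d).** If $w(I)\ge1$ or $y(Z')\le\eta/2$, stop. Otherwise add $I$ to $T$, add $Z'$ to $Z$, and begin a new round.

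Let $T^*$ and $Z^*$ be the sets of all elements revealed as present and as absent, including those of the last round. Conditional on the transcript of the exploration, the unrevealed elements remain independent with their original probabilities.

The first observation is a knapsack-cover inequality for the dual prices.

**Observation 4.3.** In step (c), $w\cdot y\ge1+\eta$.

*Proof.* The set $B$ avoids $Z$ with probability at least $q$. In that case $f(T\cup(B\cap U))\ge t$, so (3) gives $\pi(B\cap U)\ge t-\gamma$. Hence $w(B\cap U)\ge1$. Since $y_e=sx_e$ whenever $w_e>0$,
$$w\cdot y=s\,\mathbb E\,w(B\cap U)\ge sq=1+\eta.\qquad∎$$

The exploration finds few present elements, so it is unlikely to find much absent mass.

**Observation 4.4.** $\mathbb E\exp\big((\alpha-1)x(Z^*)\big)\le\exp\big(O(\alpha^{3/4})\big)$.

*Proof.* A round that does not stop has $x(Z')\ge y(Z')/s>\eta/(2s)\ge\theta q$. It therefore multiplies $q$ by at most $1-\theta$. So there are at most $1+\ln(1/\eta)/\theta$ scans. Each scan finds at most $1+1/\theta$ present elements. Thus $|T^*|\le K$ always, for some $K=O(\sqrt\alpha\,(1+\ln\alpha))$.

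Consider a quantity that starts at $1$. Multiply it by $\exp((\alpha-1)x_e)$ when $e$ is revealed as absent, and by $1/\alpha$ when $e$ is revealed as present. The expected multiplier is
$$\exp(-x_e)+\frac{1-\exp(-\alpha x_e)}{\alpha}\le1,$$
because $1-z^\alpha\le\alpha(1-z)$ for $z\in[0,1]$. At most $m$ elements are revealed, so
$$\mathbb E\Big[\exp\big((\alpha-1)x(Z^*)\big)\,\alpha^{-|T^*|}\Big]\le1 .$$
The claim follows from $K\ln\alpha=O(\alpha^{3/4})$. ∎

On the other hand, if little absent mass has been found, then the repair is cheap.

**Observation 4.5.** Let $\Gamma=\exp\big(\alpha\eta-\alpha+\alpha x(Z^*)\big)$. For every transcript,
$$\mathbb E[\operatorname{rep}(R)\mid\text{transcript}]\le2\exp(1/\theta)\,\Gamma\;p\cdot x.$$

*Proof.* If the exploration stops in step (a), then $\Gamma\ge1$, and (2) suffices.

Otherwise, let all notation refer to the last round, so that $Z^*=Z\cup Z'$. All probabilities below are conditional on the transcript. Put $\beta=\alpha/s$. Each unrevealed element lies in $R$ with probability at least $1-\exp(-\beta y_e)$. Also $\beta\ge\alpha q-\alpha\eta$ and $\beta y(Z')\le\alpha x(Z')$, so

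$$\exp(-\beta)\le\exp\big(-\beta(1-y(Z'))\big)\le\Gamma.\tag{4}$$

For $W\subseteq U$, define
$$g(W)=\min\{p(X): X\subseteq U,\ W\cup X\text{ spans }N^-\}.$$
If $\gamma<t$, let $r(W)$ be the maximum $w$-weight of an $N^+$-independent subset of $W$. This weighted rank function is non-decreasing and submodular. Call $R$ *rich* if $\gamma\ge t$ or $r(R\cap U)\ge1$.

*A rich sample only needs to be made spanning.* Suppose that $R$ is rich. Let $W\supseteq R\cap U$ be a spanning set of $N^-$ obtained at price $g(R\cap U)$.

If $\gamma\ge t$, take any member $X\in\mathcal Q$ inside $W$. Otherwise, Lemma 4.1(3) gives a member $X\subseteq W$ with $w(X)\ge1$. In both cases $f(T\cup X)=\gamma+\pi(X)\ge t$. Since $T\subseteq R$, we get $\operatorname{rep}(R)\le g(R\cap U)$. Using (2) for the other samples,

$$\mathbb E\operatorname{rep}(R)\le\mathbb E\,g(R\cap U)+\Pr[R\text{ is not rich}]\;p\cdot x.\tag{5}$$

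*Making the sample spanning is cheap.* Fix $W\subseteq U$, and let $A$ be a cheapest basis of the contraction $N^-/W$. Then $p(A)=g(W)$. Every outcome of $Y$ contains a basis of $N^-/W$. The bijection of Lemma 2.1(2) from $A$ to this basis satisfies $g(W+\psi(a))\le g(W)-p_a$. Hence
$$\sum_{e\in Y}\big(g(W)-g(W+e)\big)\ge g(W).$$
The set $Y$ avoids $Z'$ with probability at least $1-y(Z')$. Averaging gives
$$\sum_{e\in U\setminus Z'}y_e\big(g(W)-g(W+e)\big)\ge\big(1-y(Z')\big)\,g(W).$$
For $W\supseteq I$, only unrevealed elements contribute to this sum. Moreover, $g(I)\le\mathbb E\,p(Y)\le s\,p\cdot x$. Apply Lemma 4.2 to $g(I\cup\cdot)$ on the unrevealed elements. By (4),

$$\mathbb E\,g(R\cap U)\le s\,\Gamma\;p\cdot x.\tag{6}$$

*The sample is usually rich.* It is certainly rich if $\gamma\ge t$ or $w(I)\ge1$. In the remaining case, the scan was completed and $y(Z')\le\eta/2$.

Let $W\supseteq I$ satisfy $r(W)<1$, and write $\Delta_e=r(W+e)-r(W)\le w_e$. The set $Y$ is always independent in $N^+$. Submodularity and Observation 4.3 give
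$$\sum_{e\in U}y_e\Delta_e\ge\mathbb E\,r(W\cup Y)-r(W)\ge w\cdot y-1\ge\eta .$$
The elements of $Z'$ contribute at most $\eta/2$ to this sum. Every other large element lies in $I$, or is spanned by elements of $I$ that are at least as heavy. It has marginal zero at $I$, and therefore at $W$. Thus
$$\sum_{e\text{ small}}y_e\Delta_e\ge\eta/2=2\theta .$$

Define $G(W)=\exp((1-r(W))/\theta)$ if $r(W)<1$, and $G(W)=0$ otherwise. A small element has $\Delta_e\le\theta$, so
$$G(W)-G(W+e)\ge G(W)\big(1-\exp(-\Delta_e/\theta)\big)\ge G(W)\,\frac{\Delta_e}{2\theta}.$$
All small elements are unrevealed. So Lemma 4.2 applies, with $c=1$, to $G(I\cup\cdot)$ on the small elements. Since $G\ge1$ whenever $r<1$,

$$\Pr[R\text{ is not rich}]\le\exp(1/\theta-\beta)\le\exp(1/\theta)\,\Gamma.\tag{7}$$

Finally, $s\le2/\eta\le\exp(1/\theta)$. Substituting (6) and (7) into (5) proves the observation. ∎

*Proof of Lemma 3.3.* For every transcript,
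$$\mathbb E[\operatorname{rep}(R)\mid\text{transcript}]\le2\exp\big(1/\theta+\alpha\eta-\alpha+1\big)\,\exp\big((\alpha-1)x(Z^*)\big)\;p\cdot x .$$
This follows from Observation 4.5 when $x(Z^*)\le1$, and from (2) when $x(Z^*)>1$. Take expectations, apply Observation 4.4, and note that $1/\theta+\alpha\eta=O(\alpha^{3/4})$. ∎

### 4.3 Computing the List

*Proof of Lemma 3.1.* Let $\ell=\lceil2/\varepsilon\rceil$, and list all sets of size at most $\ell$.

For a larger set $X^*$, guess its $\ell$ most expensive elements $A$. Let $u_0$ be the least price in $A$, so that $u_0\le u(X^*)/\ell$. Let $U$ consist of the elements outside $A$ of price at most $u_0$. Also guess $b\in\{0,u_0,\dots,mu_0\}$ with
$$u(X^*\setminus A)\le b\le u(X^*\setminus A)+u_0.$$
There are polynomially many guesses, and we list one set for each.

Maximize $\mathbb E f(A\cup Y)$ over random sets $Y\subseteq U$ with $\mathbb E\,u(Y)\le b$. Separation for the dual of this linear program is maximization of a GS function. The ellipsoid method [13] therefore finds an optimal distribution and an optimal multiplier $\nu\ge0$. Every set in the support maximizes $f(A\cup\cdot)-\nu u$.

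If $\nu=0$, take a support set $Y$ with $u(Y)\le b$.

If $\nu>0$, the constraint is tight, so there are support sets with $u(Y^-)\le b\le u(Y^+)$. Start at $Y=Y^-$. While $u(Y)<b$, choose $e\in Y^+\setminus Y$ and use (1) to move to a maximizer $(Y+e)\setminus J$ with $J\subseteq Y\setminus Y^+$. Each move increases $|Y\cap Y^+|$ and raises the price by at most $u_0$. We end at a maximizer with $b\le u(Y)\le b+u_0$.

In both cases, comparing $Y$ with $X^*\setminus A$ gives $f(A\cup Y)\ge f(X^*)$. Moreover, $u(A\cup Y)\le u(X^*)+2u_0\le(1+\varepsilon)u(X^*)$. We list $A\cup Y$. ∎

## 5 Multiple Agent Upgrading

### 5.1 The Fractional Plan

*Proof of Lemma 3.2.* We use a variable $\lambda_{i,X}\ge0$ for every set $X\subseteq E_i$ that is admissible for agent $i$, together with $x\ge0$:
$$\max\sum_{i,X}\lambda_{i,X}h_i(X)\quad\text{s.t.}\quad\sum_X\lambda_{i,X}=1,\qquad\sum_{X\ni e}\lambda_{i,X}\le x_e,\qquad p\cdot x\le(1+\varepsilon)k .$$
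The dual minimizes $\sum_iz_i+(1+\varepsilon)k\nu$ over $z$ and $u,\nu\ge0$, subject to
$$z_i\ge h_i(X)-u_i(X)\quad\text{for all admissible }X,\qquad\sum_{i:\,e\in E_i}u_{i,e}\le\nu p_e .$$

We use the usual approximate-separation argument. For an integer $V$, add the constraint that the dual objective is at most $V-\frac12$, and run the ellipsoid method [13]. Check the first family of constraints only on the admissible sets in the list of Lemma 3.1 for $(f_i,u_i)$. Either some point passes all checks, and we *accept* $V$, or the method produces polynomially many constraints with no common solution, and we *reject* $V$.

Suppose that $V$ is accepted, and let $S^*$ be a feasible plan. The list property gives $z_i\ge h_i(S^*)-(1+\varepsilon)u_i(S^*\cap E_i)$. Summing over the agents,
$$\sum_iz_i\ge H(S^*)-(1+\varepsilon)k\nu.$$
Hence $H(S^*)\le V-1$.

Suppose that $V$ is rejected. The dual restricted to the generated sets is feasible, and its optimum exceeds $V-\frac12$. So the primal restricted to these sets has a solution of value greater than $V-\frac12$, and we can compute it.

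Let $L=\sum_i\max\{|h_i(\emptyset)|,|h_i(E_i)|\}$. The value $L+1$ cannot be rejected. If $-L$ is accepted, no feasible plan exists. Otherwise, binary search finds a rejected $V$ for which $V+1$ is accepted. The primal solution for this $V$ has value greater than $V-\frac12$, while $H(S^*)\le V$ for every feasible plan. ∎

### 5.2 The Greedy Finish

The usual analysis of greedy shrinks the remaining gap geometrically but never closes it. Here the fluctuation of the fractional plan bounds the initial gap, and it also guarantees a minimum rate of progress.

*Proof of Lemma 3.5.* Write $\xi_i=h_i(B_i)$ and $\mu_i=\mathbb E\,\xi_i$. Put
$$\sigma_i=\mathbb E(\mu_i-\xi_i)^+=\mathbb E(\xi_i-\mu_i)^+,\qquad\sigma=\sum_i\sigma_i.$$
We track the potential $\Psi(S)=\sigma+\mu-H(S)$. Step 6 runs exactly while $\Psi(S)>\sigma$.

*Initial value.* By the maximality of $\tau_i$, we have $\Pr[f_i(B_i)\le\tau_i]>1/\alpha$. Hence $\sigma_i\ge(\mu_i-\varphi_i(\tau_i))/\alpha$. After the repairs, $h_i(S)\ge\varphi_i(\tau_i)$. So initially $\Psi(S)\le(\alpha+1)\sigma$. In particular, nothing is added if $\sigma=0$.

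*Progress.* Every real number $z$ satisfies $\mathbb E|\xi_i-z|\ge\sigma_i$. To see this, use the second expression for $\sigma_i$ when $z\le\mu_i$, and the first otherwise. Therefore
$$\mathbb E(\xi_i-z)^+=\tfrac12\big(\mathbb E|\xi_i-z|+\mu_i-z\big)\ge\tfrac12(\sigma_i+\mu_i-z).$$
Each $h_i$ is non-decreasing and submodular, and $B_i$ has marginals at most $x$. So
$$\sum_ex_e\big(H(S+e)-H(S)\big)\ge\sum_i\mathbb E\big[h_i(S\cup B_i)-h_i(S)\big]\ge\sum_i\mathbb E\big(\xi_i-h_i(S)\big)^+\ge\tfrac12\Psi(S).$$
While the loop runs, the chosen element $e$ thus has positive gain, at least $p_e\Psi(S)/(2\,p\cdot x)$. So the loop ends within $m$ iterations, and each iteration multiplies $\Psi$ by at most $\exp(-p_e/(2\,p\cdot x))$.

Just before the last iteration, we still have $\Psi>\sigma$. The earlier iterations therefore cost at most $2\ln(\alpha+1)\,p\cdot x$ in total. The last one costs at most $k$. ∎

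## 6 Further Extensions

### 6.1 Minimax Objective

**Theorem 6.1.** In expected polynomial time, one can find a set $S$ of price at most $\kappa k$ such that $\max_iF_i(\delta_S(\mathcal M^{(i)}))$ is at most the optimal minimax value for budget $k$.

*Proof.* We want to maximize $\min_ih_i$. For an integer $V$, the condition $h_i(X)\ge V$ is a threshold condition on $f_i(X)$, and Algorithm 1 only needs to be able to test it. Binary search finds a value $V$ for which the algorithm returns a set, while it reports infeasibility for $V+1$. ∎

### 6.2 One Order for All Budgets

The nestedness property of [18] has the following counterpart.

**Theorem 6.2.** For an instance without targets, one can compute in expected polynomial time an order of $E$ with the following property. For every $k\ge1$, some prefix has price at most $4\kappa k$ and is at least as good as every plan of price $k$.

*Proof.* Run the algorithm for the budgets $1,2,4,\dots$, until the budget reaches $p(E)$. Concatenate the outputs without repetitions, and append the remaining elements. If $k\le2^j<2k$, the prefix ending with the output for $2^j$ has price less than $2^{j+1}\kappa\le4\kappa k$. Since $H$ is non-decreasing, this prefix is good enough. If $k$ exceeds the last budget, use the whole order. ∎

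### 6.3 Agents Arriving Online

Suppose that $E$ and $p$ are known, agents with attainable targets arrive one at a time, and upgrades cannot be undone. The bound of Gupta and Levin [14] for online submodular cover depends on the range of the values. For GS agents, this dependence disappears. The following statement concerns the competitive ratio only, not the running time.

**Theorem 6.3.** For $m,n\ge2$, there is a randomized online algorithm that meets every target and is $O(\log m\log n)$-competitive against an oblivious adversary.

*Proof.* Consider the vectors that dominate the marginals of some random admissible set of agent $i$. They form a polyhedron described by $x\ge0$ and finitely many inequalities $a\cdot x\ge1$ with $a\ge0$. When the agent arrives, pass these inequalities to the online fractional covering algorithm of Buchbinder and Naor [2]. It maintains a non-decreasing feasible vector $x$ whose price is $O(\log m)$ times the optimum.

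Draw independent rate-one exponential variables $\zeta_e$ in advance. Choose non-decreasing rates $\alpha_i=O(\log(i+1))$ with $\alpha_i\ge1$ and $\rho(\alpha_i)\le i^{-2}$. For agent $i$, buy all elements with $\zeta_e\le\alpha_ix_e$, and then buy a cheapest repair. By Lemma 3.3, the total expected price is at most $(\alpha_n+\sum_ii^{-2})\,p\cdot x$ for the final vector $x$. ∎

## 7 Conclusion

With shared elements and unequal prices, matching the best fair or efficient plan requires a budget factor with leading term $\ln d$. The same threshold governs covering by any monotone gross substitutes valuations.

Our additive constant is large, and the best factor for small overlap, starting with $d=2$, remains open. We also do not know whether the algorithm can be derandomized, or whether Lemma 3.3 holds with $\rho(\alpha)=\alpha^{O(1)}\exp(-\alpha)$.

## A Lower Bounds

**Proposition A.1.** Matching the SMUP optimum with budget factor $\ln d-O(\ln\ln d)$ is NP-hard. This holds for graphic matroids, unit prices, identity functions $F_i$ and no caps.

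*Proof.* Trevisan [22] proved that set cover with sets of size at most $d$ is NP-hard to approximate within $\ln d-O(\ln\ln d)$.

Given such an instance, create one element for each set, with default cost $1$ and upgraded cost $0$. Create one agent for each point. Its graph has two vertices, joined by one edge for each set that contains the point. The overlap is at most $d$, and the objective counts uncovered points. So the optimum is zero exactly when a cover of size at most $k$ exists. Trying all $k$ turns a budget factor into the same approximation ratio for set cover. ∎

**Proposition A.2.** The greedy rule that maximizes the objective decrease per unit price can need a budget factor $\Omega(m)$ to match the optimum. This happens with two agents and unit prices, and also with one agent and prices in $\{1,2\}$.

*Proof.* Agent $i\in\{1,2\}$ owns a path with edges $a_i,b_1,\dots,b_L$. All upgraded costs are zero. The default cost of $a_i$ is $3^L$, and that of $b_j$ is $2\cdot3^{L-j}$. Let $F_i(z)=\max\{0,\,z-3^L+1\}$ and $k=2$. Upgrading $a_1$ and $a_2$ gives objective value zero.

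After $b_1,\dots,b_{j-1}$ have been upgraded, each agent contributes $v=3^{L-j+1}$ to the objective. Upgrading $a_i$ gains $v$. Upgrading $b_j$ gains $4v/3$, and later shared edges gain less. So greedy buys all $L$ shared edges, and its objective value is still positive.

For the second claim, keep only agent 1 and give $a_1$ price $2$. The gains per unit price are then $v/2$ for $a_1$ and $2v/3$ for $b_j$, with the same outcome. ∎

**Proposition A.3.** For a single non-decreasing submodular function with $O(m)$-bit integer values, meeting a target with polynomially many value queries requires price factor $\Omega(m/\log^2m)$. This holds even for randomized algorithms with constant success probability.

*Proof.* Use unit prices, and let $A$ be a uniformly random set of size $\ell=\lceil\log_2^2m\rceil$. Put $f(S)=0$ if $A\subseteq S$ or $|S|>m/2$, and $f(S)=-2^{m-|S|}$ otherwise. The target is zero, so the optimal price is $\ell$ for large $m$.

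The function $f$ is non-decreasing. To check submodularity, let $S\subsetneq S'$ and $e\notin S'$. If $f(S)=0$, the marginals of $e$ at both sets vanish. Otherwise, the marginal at $S$ is at least $2^{m-|S|-1}\ge-f(S')$, which is at least the marginal at $S'$.

A fixed set of size at most $m/2$ contains $A$ with probability at most $2^{-\ell}$. Until such a set is queried, every answer depends only on the size of the query. Count the output as one more query. With probability $1-o(1)$, the algorithm then outputs no set of size at most $m/2$ that meets the target. ∎
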